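# Adaptive tracking of a distribution: when feedback beats independent sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how closely feedback can make the empirical distribution of the outputs of a noisy plant match a target at a given horizon $n$. The plant is a scalar, minimum phase, passive ARMAX model with known orders and leading input coefficient. The noise has a moment of order greater than two and a density whose second derivative is a finite measure. The target is any location mixture of the noise law with finite variance. Let $\rho(n)$ be the mean Kolmogorov distance, in the Gaussian approximation, from an independent sample of the target to the class of all location mixtures of the noise law. No control achieves a mean Kolmogorov error below $(1-o(1))\rho(n)$. A control that feeds back a recursive kernel density estimator achieves a constant times an average of $\rho$ over $[0,n]$, without knowing the other parameters or the noise law. We deduce a necessary and sufficient condition for beating the rate $n^{-1/2}$. The optimal order is $n^{-1/2}(\log n)^{-1/4}(\log\log n)^{1/2}$ for Gaussian noise and a wider Gaussian target, and $(\log n/n)^{3/5}$ for double exponential noise and a wider double exponential target.**

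## I. INTRODUCTION

Adaptive tracking, in the tradition of Åström and Wittenmark [1], keeps each output of an unknown plant close to a reference value. Bercu and Portier [3], [4] treated the tracking errors as a statistical sample. They showed that a recursive kernel density estimator (RKDE) built on this sample behaves as it does for independent data, and they derived a goodness-of-fit test. Their reference need only be bounded and predictable, so it is allowed to react to the histogram observed so far. This suggests a question. *Can a closed loop produce a sample that fits a given distribution better than an independent sample does, and by how much?*

We work with the scalar ARMAX model
$$A(R)X_i=B(R)U_i+C(R)\varepsilon_i, \tag{1}$$
started from rest, where $R$ is the backward shift and
$$A(z)=1-\sum_{j=1}^pA_jz^j,\qquad B(z)=z+\sum_{j=2}^qB_jz^j,\qquad C(z)=1+\sum_{j=1}^rC_jz^j .$$
Collecting the coefficients in a vector $\theta$ gives $X_{i+1}=\theta^t\Psi_i+U_i+\varepsilon_{i+1}$, with
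$$\Psi_i=(X_i,\dots,X_{i-p+1},U_{i-1},\dots,U_{i-q+1},\varepsilon_i,\dots,\varepsilon_{i-r+1})^t .$$
The $\varepsilon_i$ are independent and centered, with density $f$ and distribution function $F$. A *control* chooses $U_i$ as a function of $X_1,\dots,X_i$ and of a random seed independent of the noise. Given a horizon $n\ge2$ and a target distribution function $G$, its error is
$$D_n=\|G_n-G\|,\qquad G_n(x)=\frac1n\sum_{i=1}^n\mathbb I_{(X_i\le x)},$$
where $\|\cdot\|$ is the supremum norm. An independent sample from a continuous $G$ has $\mathbb ED_n\asymp n^{-1/2}$.

Several lines of work come close to this question. Density shaping control [13], [20] prescribes the probability law of the output, whereas $D_n$ concerns the realized sample. Blackwell's approachability [7] steers averages of noisy vectors at the general rate $n^{-1/2}$. Rates close to $1/n$ are known when points can be inspected and then rejected or moved [6], [10], [19], or when the sampling probabilities can be tilted freely [17]. In (1), noise is added after every decision, so only smoothed corrections are possible. For this problem we know of no earlier rate faster than $n^{-1/2}$ and no sharp lower bound, even with $\theta$ and $f$ known.

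We relate the control problem to a static quantity, the minimum distance of Deely and Kruse [9] between an empirical distribution function and a class of mixtures. Section II describes the control, and Sections III to V give the results. The proofs are in the appendices.

## II. ON THE CONTROL

The inner loop is the extended least squares tracker. We use a posteriori residuals as in [12], [16], where [3] has a priori ones. Let $\Phi_i$ be $\Psi_i$ with $\varepsilon$ replaced by $\widehat\varepsilon$. Starting from $S_{-1}=I$, a fixed $\widehat\theta_0$ and zero residuals, set $S_i=S_{i-1}+\Phi_i\Phi_i^t$ and
$$U_i=x_{i+1}^*-\widehat\theta_i^{\,t}\Phi_i,\qquad \widehat\theta_{i+1}=\widehat\theta_i+S_i^{-1}\Phi_ie_{i+1},\qquad \widehat\varepsilon_{i+1}=X_{i+1}-U_i-\widehat\theta_{i+1}^{\,t}\Phi_i .$$
Here the tracking error is
$$e_{i+1}=X_{i+1}-x^*_{i+1}=\pi_i+\varepsilon_{i+1},\qquad \pi_i=\theta^t\Psi_i-\widehat\theta_i^{\,t}\Phi_i .$$
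The RKDE of [3] is
$$\widehat f_t(x)=\frac1t\sum_{i=1}^t\frac1{h_i}K\Big(\frac{e_i-x}{h_i}\Big).$$
The kernel $K$ may be any bounded density with compact support, and the bandwidth any positive sequence with $h_i=O(i^{-1/3})$.

The outer loop chooses the reference, on blocks whose lengths first double and then halve. Put $n_0=t_1=1$ and, for $k\ge1$ and as long as $t_k<n$,
$$n_k=\min\big(t_k,\lceil (n-t_k)/2\rceil\big),\qquad t_{k+1}=t_k+n_k,\qquad I_k=\{t_k+1,\dots,t_{k+1}\}.$$
Then $n_k/2\le n_{k-1}\le3n_k$ and the last block has length one. The number of $k$ with $n_k\in[s,2s]$ is bounded uniformly in $s$ and $n$.

Write $H*\mu(x)=\int H(x-y)\mu(dy)$. Take $x_1^*=y_1=0$ and $N_0=\mathbb I_{(X_1\le\cdot)}-G$. Block $k$ has three steps.

1. Let $\widehat F_k$ be the distribution function of $\widehat f_{t_k}$. Choose a probability measure $\mu_k$ that comes within $1$ of minimizing
$$\mathcal E_k(\mu)=\big\|N_{k-1}+n_k(\widehat F_k*\mu-G)\big\|. \tag{2}$$
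2. For each $i\in I_k$, draw $y_i$ afresh from $\mu_k$, and let $x_i^*$ be $y_i$ clipped to $[-n,n]$.
3. Record the difference between outcome and forecast,
$$N_k=\sum_{i\in I_k}\big(\mathbb I_{(y_i+e_i\le\cdot)}-\widehat F_k*\mu_k\big).$$

Each block thus tries to cancel the forecast error of the previous one. For definiteness, $\mu_k$ is the first suitable measure in a fixed list of the finitely supported measures with rational atoms and weights. The control uses neither $\theta$, nor $f$, nor the smoothness of $f$.

## III. MAIN RESULTS

The first two assumptions are those of [3].

**Causality** [A1]. *The polynomial $z^{-1}B(z)$ has no zero with $|z|\le1$.*

**Passivity** [A2]. *On $|z|=1$ we have $\operatorname{Re}(1/C(z))>1/2$, that is, $|C(z)-1|<1$.*

**Density** [A3]. *The noise has a finite moment of order $a>2$, and the distributional derivative $f''$ is a finite measure.*

**Target** [A4]. *$G=F*m$ for a probability measure $m$ with finite variance.*

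Let $g=f*m$, and let $\mathcal M$ be the set of all $F*\mu$ with $\mu$ a probability measure. This set is closed, by tightness, and contains $\mathbb EG_n$ for every control. Hence no target outside $\mathcal M$ can be approached. With $\mathbb B$ a Brownian bridge, define for $t>0$
$$\Delta(H)=\inf_{P\in\mathcal M}\|G+H-P\|,\qquad \rho(t)=\mathbb E\,\Delta\big(t^{-1/2}\,\mathbb B\circ G\big),\qquad \overline\rho(t)=\int_0^1\rho(ts)\log(1/s)\,ds .$$
The functional $\Delta$ is convex, 1-Lipschitz and zero at $0$. Hence $\sqrt t\rho(t)$ is nonincreasing and at most $\mathbb E\|\mathbb B\|\le1$, and $\rho\le\overline\rho$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the plant, $f$, $G$ and the fixed choices of Section II. They never depend on $n$, $t$ or $k$.

The first result bounds every control, including those that know $\theta$ and $f$.

**Theorem 1:** *Under [A3] and [A4], uniformly over all controls,*
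$$\mathbb ED_n\ \ge\ \rho(n)-O(n^{-5/8}\log n)\ =\ (1-o(1))\,\rho(n).$$

**Theorem 2:** *Under [A1] to [A4], the control of Section II satisfies*
$$\mathbb ED_n\lesssim\overline\rho(n).$$

*Remark 1:* By strong approximation, $\rho(n)$ is, up to $O(\log n/n)$, the mean distance to $\mathcal M$ of the empirical distribution function of $n$ independent draws from $G$. So the part of the sampling error that no mixture can fit afterwards is a lower bound for what feedback leaves behind.

The next result evaluates the two bounds.

**Theorem 3:** *Assume [A3] and [A4], and let $t\to\infty$.*

*(i) In all cases, $\rho(t)\gtrsim t^{-3/5}$, and $\overline\rho(n)\le15\rho(n)$ for infinitely many integers $n$.*

*(ii) Suppose that $\Pi(d/dx)f=\delta_b$ for a real $b$ and a real polynomial $\Pi$ of degree $\beta\ge2$. Suppose also that some $\omega:\mathbb R\to(0,1]$, with $\log\omega$ Lipschitz, satisfies*
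$$g+G(1-G)\lesssim\omega,\qquad m(dx)\gtrsim\omega(x)^\beta dx. \tag{3}$$
*Then*
$$\rho(t)\asymp\overline\rho(t)\asymp\Big(\frac{\log t}{t}\Big)^{(\beta+1)/(2\beta+1)}.$$

*(iii) If $F$ and $G$ are Gaussian and $G$ has strictly larger variance, then*
$$\rho(t)\asymp\overline\rho(t)\asymp t^{-1/2}(\log t)^{-1/4}(\log\log t)^{1/2}.$$

*Remark 2:* Under [A1] to [A4], the control of Section II is therefore optimal up to a constant at infinitely many horizons. In cases (ii) and (iii) it is so at all large horizons. It then reaches the target with error $o(n^{-1/2})$, although its estimate of $F$ is not that accurate.

*Remark 3:* The exponents $2/3$ and $3/5$ occur in the theorems of Kiefer and Wolfowitz [14] and Balabdaoui and Wellner [2] on independent samples from monotone and convex densities. Our upper bound on $\rho$ in (ii) borrows their idea of smoothing the empirical process until the constraint holds. The contrast between (ii) and (iii) parallels the one between ordinary smooth and supersmooth deconvolution [11].

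## IV. APPLICATION TO A GOODNESS-OF-FIT STATISTIC

We can now decide exactly when feedback can drive the Kolmogorov–Smirnov statistic $\sqrt nD_n$ to zero in mean. Call a function $\psi$ of bounded variation a *witness* if it is not $G$-almost everywhere constant and
$$\mathbb E\,\psi(y+\varepsilon_1)\le\int\psi\,dG\qquad\text{for all }y\in\mathbb R. \tag{4}$$
When the sample average of a witness falls short, no choice of input can be expected to make up the deficit.

**Theorem 4:** *Assume [A1] to [A4].*

*(i) If there is no witness, the control of Section II gives $\sqrt n\,\mathbb ED_n\to0$.*

*(ii) If there is a witness, then $\sqrt n\,\mathbb ED_n\gtrsim1$ for large $n$, uniformly over all controls.*

*There is no witness if $m$ has full support and the characteristic function of the noise vanishes on no interval. There is also none if the noise is Gaussian and the support of $m$ has a finite accumulation point. If $G=F$, then $f$ is a witness.*

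*Remark 4:* The proof of Theorem 1 applies to any sequence that is the sum of a predictable term and the noise. It therefore covers the tracking errors tested in [3]: no control makes them fit $F$ at a better order than $n^{-1/2}$.

## V. EXAMPLES

The simulations of [3] use the normal law, the double exponential law, and the chi-square law with twelve degrees of freedom, all standardized. Each satisfies [A3].

For the double exponential law, $\Pi(z)=1-z^2/2$. If the target is this law dilated by $s>1$, then $m=s^{-2}\delta_0+(1-s^{-2})g(x)dx$, and (3) holds with $\omega=g$.

For the chi-square law, $\Pi(z)=(1+z/\sqrt6)^6$ and $b=-\sqrt6$. A logistic density of large enough scale satisfies $\Pi(d/dx)g\ge g/2$. So [A4] holds, and (3) holds with $\omega=g$.

Under [A1] and [A2], the following orders are optimal among all controls, and the control of Section II attains each of them.

| Noise | Target | Optimal order of $\mathbb ED_n$ |
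|---|---|---|
| any satisfying [A3] | the noise law | $n^{-1/2}$ |
| normal | wider normal | $n^{-1/2}(\log n)^{-1/4}(\log\log n)^{1/2}$ |
| chi-square, 12 degrees | logistic of large scale | $(\log n/n)^{7/13}$ |
| double exponential | wider double exponential | $(\log n/n)^{3/5}$ |

## VI. CONCLUSION

Under [A1] to [A4], feeding the RKDE back into the reference beats the rate of independent sampling whenever any control can. Our results are scalar, require a known horizon, and do not identify optimal constants. For general $f$ and $G$, we have shown that the two bounds match only along a subsequence of horizons.

## APPENDIX A. TOOLS

We use three published facts.

**(T1) Strong approximation** [15]. On a suitable extension of the probability space, the centered counting function of $N$ independent uniform variables differs from $\sqrt N\,\mathbb B$ by $O(\log 2N)$ in mean supremum norm. The same holds for a compensated Poisson process of rate $N$ on $[0,1]$, with a Brownian motion $\mathbb W$ in place of $\mathbb B$.

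**(T2) Lévy's modulus**, with Fernique's theorem [8]. Put $\phi(x)=\sqrt{x\log(e/x)}$ for $x\le1$ and $\phi(x)=1$ for $x>1$. There is a variable $\zeta\ge1$ with all moments finite such that $|\mathbb B(x)-\mathbb B(y)|\le\zeta\phi(|x-y|)$ for all $x,y$. Note that $\phi$ is nondecreasing and concave, that $\phi(x)/\sqrt x$ is nonincreasing, and that $\phi(xy)\le\phi(x)\phi(y)$ for $x,y\le1$.

**(T3) Gaussian comparison** [8, Section 3.3]. Let $Y,Y'$ be centered Gaussian elements of $C[-\infty,\infty]$, with the covariance of $Y$ dominated by that of $Y'$. Then $\mathbb E\Lambda(Y)\le\mathbb E\Lambda(Y')$ for every continuous convex $\Lambda\ge0$.

We also need three elementary bounds. Let $M^1,\dots,M^L$ be martingales starting at zero, either in discrete time with increments bounded by one, or compensated counting processes with continuous compensators. If, at a finite stopping time, all their predictable variations are at most a random variable $v$, then at that time
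$$\mathbb E\max_j|M^j|\lesssim\sqrt{\mathbb Ev\,\log2L}+\log2L. \tag{5}$$
Indeed, $\exp(\pm\lambda M^j-\lambda^2\langle M^j\rangle)$ is a supermartingale for $0<\lambda\le1$. By Jensen's inequality, the left side of (5) is at most $\lambda\mathbb Ev+\lambda^{-1}\log 2L$.

Next, monotonicity and [A4] give, for every distribution function $P$,
$$\sup_{|x|>L}|P(x)-G(x)|\le\max_\pm|(P-G)(\pm L)|+O(L^{-2}). \tag{6}$$

Finally, on intervals $J$ of a fixed length,
$$\sup_J|f'|\lesssim\int_Jf+|f''|(J). \tag{7}$$
To see this, pick points in the first and last thirds of $J$ where $f\lesssim\int_Jf$. The mean of $f'$ between them is $O(\int_Jf)$, and the oscillation of $f'$ is at most $|f''|(J)$. In particular, $f$ and $f'$ are bounded and integrable.

## APPENDIX B. PROOF OF THEOREM 1

Condition on the seed. Then $X_i=\overline X_i+\varepsilon_i$, where $\overline X_i$ is a function of $X_1,\dots,X_{i-1}$. Since $\rho(n)\le n^{-1/2}$, we may assume that $\mathbb ED_n\le n^{-1/2}$.

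*Step 1: a Poisson representation.* We use the soft local times of Popov and Teixeira [18, Section 4]. Let $\mathcal P$ be a unit Poisson process on $\mathbb R\times\mathbb R_+$, and let $\ell_0=0$. Raise the curve $\ell_{i-1}+sf(\cdot-\overline X_i)$ until, at $s=\xi_i$, it meets a new point of $\mathcal P$. Call this curve $\ell_i$, and let $X_i$ be the abscissa of the point. Their result is that, given the earlier steps, $\xi_i$ and $X_i$ are independent, $\xi_i$ is standard exponential, and $X_i$ has density $f(\cdot-\overline X_i)$. Moreover, given the first $i$ steps, $\mathcal P$ is a unit Poisson process above $\ell_i$.

The outputs therefore have the correct joint law. We have $\ell_n=\tau f*\mu$, where $\tau=\sum_{i\le n}\xi_i$ and $\mu=\tau^{-1}\sum_{i\le n}\xi_i\delta_{\overline X_i}$.

For a region $S$, let $M_S(x)$ be the number of points of $\mathcal P$ in the part of $S$ with abscissa at most $x$, minus the area of that part. Let $\mathcal A$ and $\mathcal A_0$ be the regions under $\ell_n$ and $ng$. Then
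$$n(G_n-G)=W+M_{\mathcal A},\qquad W=\tau F*\mu-nG. \tag{8}$$
Write $\|\cdot\|_n$ for the supremum over $[-n,n]\cup\{+\infty\}$.

While the curve rises, the number of points found in a deterministic region has as compensator the area swept in that region. Apply (5) on a grid of mesh $1/n$, and note that the area of $\mathcal A$ over one cell is at most $\tau\|f\|/n$. For deterministic $S$ this gives
$$\mathbb E\|M_{\mathcal A\cap S}\|_n\lesssim\sqrt{\mathbb E|\mathcal A\cap S|\log n}+\log n. \tag{9}$$
In particular, (8) yields $\mathbb E\|W\|_n\lesssim\sqrt{n\log n}$.

*Step 2: the region $\mathcal A$ is nearly deterministic.* The area of $\mathcal A\triangle\mathcal A_0$ is $\int|W'|$. By [A3], $W'''$ is a measure of norm $O(\tau+n)$. So $W'$ differs from $(W(\cdot+h)-W(\cdot-h))/2h$ by $O(h^2(\tau+n))$ in $L^1$. Use this on $[-L,L]$, and use $|W'|\le W'+2ng$ elsewhere. With $L=1/h=n^{1/8}$ we get
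$$\mathbb E|\mathcal A\triangle\mathcal A_0|\lesssim \frac Lh\,\mathbb E\|W\|_n+nh^2+\frac n{L^2}\lesssim n^{3/4}\sqrt{\log n}.$$
Now $M_{\mathcal A}-M_{\mathcal A_0}=M_{\mathcal A\setminus\mathcal A_0}-M_{\mathcal A_0\setminus\mathcal A}$. The first term is controlled by (9). Given the $n$ steps, the second is a compensated Poisson process in $x$, so Doob's inequality applies. Applying (T1) to $M_{\mathcal A_0}$, we obtain
$$n(G_n-G)=\tau F*\mu-nG+\sqrt n\,\mathbb W\circ G+\mathcal R,\qquad\mathbb E\|\mathcal R\|_n\lesssim n^{3/8}\log n .$$

*Step 3: conclusion.* Subtract from this identity $G$ times its value at $+\infty$. With $\mathbb B(x)=\mathbb W(x)-x\mathbb W(1)$, it becomes
$$n(G_n-G)=\tau(F*\mu-G)+\sqrt n\,\mathbb B\circ G+\mathcal R-\mathcal R(\infty)G.$$
Since $W(\infty)=\tau-n$, we have $\|F*\mu-G\|_n\le\min(1,2\|W\|_n/n)$. Also $\mathbb E(\tau-n)^2=n$. By the Cauchy–Schwarz inequality, replacing $\tau$ by $n$ costs $O((n\log n)^{1/4})$ in mean. Therefore
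$$\mathbb E\|F*\mu-G+n^{-1/2}\mathbb B\circ G\|_n\le\mathbb ED_n+O(n^{-5/8}\log n).$$
By (6) and (T2), passing to the supremum over $\mathbb R$ costs $O(1/n)$. The left side is then at least $\rho(n)$, because $-\mathbb B$ is a bridge. The error term is $o(\rho(n))$ by Theorem 3(i), which is proved independently in Appendix D. ∎

## APPENDIX C. PROOF OF THEOREM 2

Let $\mathcal F_i$ be generated by $(y_j,\varepsilon_j)_{j\le i}$. Both $\Phi_i$ and $\pi_i$ are $\mathcal F_i$-measurable. Our references depend on $n$ and are bounded only by $n$, so we first adapt the arguments of Lai and Wei [16] and Guo and Chen [12].

**Lemma 1:** $\mathbb E\sum_{i<n}\min(\pi_i^2,1)\lesssim\log n$.

*Proof.* Put $\widetilde\theta_i=\theta-\widehat\theta_i$ and
$$\gamma_i=\Phi_i^tS_i^{-1}\Phi_i,\quad\alpha_i=(1-\gamma_i)\pi_i^2,\quad z_i=\widehat\varepsilon_i-\varepsilon_i,\quad u_{i+1}=\widetilde\theta_{i+1}^{\,t}\Phi_i,\quad v_i=\widetilde\theta_i^{\,t}S_{i-1}\widetilde\theta_i .$$
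The recursions give $\widehat\varepsilon_{i+1}=(1-\gamma_i)e_{i+1}$, $C(R)z_i=u_i$ and $\widetilde\theta_i=\widetilde\theta_{i+1}+S_{i-1}^{-1}\Phi_i\widehat\varepsilon_{i+1}$. Hence
$$v_i-v_{i+1}=z_{i+1}^2-(u_{i+1}-z_{i+1})^2+\gamma_i(1-\gamma_i)e_{i+1}^2+2u_{i+1}\varepsilon_{i+1}.$$
By [A2] and Parseval's identity, $\sum_{i\le j}(u_i-z_i)^2\le c\sum_{i\le j}z_i^2$ for all $j$, with $c<1$. Furthermore,
$$\mathbb E[u_{i+1}\varepsilon_{i+1}\mid\mathcal F_i]=-\gamma_i\mathbb E\varepsilon_1^2,\qquad\mathbb E[z_{i+1}^2+\gamma_i(1-\gamma_i)e_{i+1}^2\mid\mathcal F_i]\ge\alpha_i .$$
Set $\Lambda=\sum_{i<n}(\alpha_i+z_{i+1}^2)$ and $\Gamma=\sum_{i<n}\gamma_i\le n$. Sum the identity until $|\Phi_i|+|\widehat\theta_i|+|\pi_i|$ first exceeds a level, take expectations, and let the level grow. This gives $\mathbb E\Lambda\lesssim1+\mathbb E\Gamma<\infty$.

Let $s_j=\sum_{i\le j}|\Phi_i|^2$, so that $\Gamma\le\log\det S_{n-1}\lesssim\log(2+s_n)$. Let $\delta_i=\operatorname{tr}(S_{i-1}^{-1}-S_i^{-1})$. Then $\sum\delta_i\le\dim\theta$ and
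$$\pi_i^2=\alpha_i(1+\Phi_i^tS_{i-1}^{-1}\Phi_i)\le\alpha_i(2+\delta_i|\Phi_i|^2).$$
By [A1], $\sum_{i<j}U_i^2\lesssim\sum_{i\le j}(X_i^2+\varepsilon_i^2)$. Since $|x_i^*|\le n$, it follows that for $j\le n$,
$$s_j\lesssim Z+\sum_{i<j}\alpha_i\delta_is_i,\qquad Z=n^3+\Lambda+\sum_{i\le n}\varepsilon_i^2 .$$
Gronwall's lemma, the bound $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality give $\log(2+s_n)\lesssim\log Z+\sqrt\Lambda$. Thus $\mathbb E\Gamma\lesssim\log n+\sqrt{\mathbb E\Lambda}$, and so $\mathbb E\Lambda+\mathbb E\Gamma\lesssim\log n$. Finally, $\min(\pi_i^2,1)\le\alpha_i+\gamma_i$. ∎

The next lemma shows that predictable perturbations act on a sample essentially as a shift.

**Lemma 2:** *Let $Z_1,\dots,Z_N$ be adapted, each independent of the past and with distribution function $P\in\mathcal M$. Let $\delta_i$ be predictable, and put $Q=\sum\min(\delta_i^2,1)$ and $s=N^{-1}\sum\delta_i\mathbb I_{(|\delta_i|\le1)}$. Then $s^2\le Q/N$ and, uniformly in $P$,*
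$$\mathbb E\Big\|\sum_i\big(\mathbb I_{(Z_i+\delta_i\le\cdot)}-\mathbb I_{(Z_i\le\cdot)}\big)+NsP'\Big\|\lesssim\mathbb EQ+N^{1/3}\log2N .$$

*Proof.* The bound on $s$ is the Cauchy–Schwarz inequality. Replacing by zero the $\delta_i$ with $|\delta_i|>1$ changes the sum by at most $Q$, so assume $|\delta_i|\le1$. The compensator $\sum(P(\cdot-\delta_i)-P)$ then equals $-NsP'+O(Q)$. At each $x$, the remaining martingale has variation at most $\|f\|\sqrt{NQ}$.

The function $\sup_{|u|\le1}P'(\cdot-u)$ has integral at most $1+2\int|f'|$. Cut $\mathbb R$ into $O(N)$ cells on which its integral is at most $1/N$. Within a cell, the martingale varies by at most $2$ plus the number of points $Z_i$ and $Z_i+\delta_i$ in the cell. By (5), the largest such count has mean $O(\log 2N)$. Applying (5) at the endpoints bounds the mean supremum of the martingale by a constant times $(N\mathbb EQ)^{1/4}\sqrt{\log2N}+\log2N$. Young's inequality completes the proof. ∎

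The main difficulty is that $\mu_k$ depends on the estimation error $\widehat F_k-F$, and this error can exceed the accuracy we seek. To handle it, write $|\lambda|$ for the total variation norm of a signed measure, set $\kappa=1/32$, and define
$$d(H,u)=\inf_{|\lambda|\le u}\|H-F*\lambda\|,\qquad\Theta(H)=\int_0^\kappa d(H,u)\,du .$$
The functional $\Theta$ is even, convex, translation invariant and $\kappa$-Lipschitz. For $c\ge1$ and probability measures $\mu$,
$$\Theta(cH)\le c^2\Theta(H),\qquad\Theta(H+\widetilde H)\le2\Theta(H)+2\Theta(\widetilde H),\qquad\Theta(H*\mu)\le\Theta(H).$$
The first inequality is a change of variable, the second follows from it by convexity, and the third follows by convolving $\lambda$ with $\mu$. The proof of the next lemma uses the dyadic decomposition of real interpolation theory [5].

**Lemma 3:** *For every bounded Borel $H$ and every probability measure $\mu$,*
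$$\|H*(\mu-m)\|\le68\,\Theta(H)+8\,\Theta(F*\mu-G).$$

*Proof.* For signed measures $\sigma$ and $\lambda$ we have $H*\sigma=(H-F*\lambda)*\sigma+(F*\sigma)*\lambda$. Hence
$$\|H*\sigma\|\le|\sigma|\,d(H,u)+u\|F*\sigma\|\qquad(u>0). \tag{10}$$
Put $\nu=\mu-m$ and $u_j=\kappa2^{-j}$. Choose $\nu_j$ with $|\nu_j|\le u_j$ attaining $d(F*\nu,u_j)$, up to an arbitrarily small error which we omit. Then
$$\nu=(\nu-\nu_0)+\sum_{j\ge0}(\nu_j-\nu_{j+1}).$$
Apply (10) to the first term with $u=\kappa$, and to the term of index $j$ with $u=u_j$. This bounds $\|H*\nu\|$ by
$$(2+\kappa)d(H,\kappa)+\tfrac32\sum_{j\ge0}u_jd(H,u_j)+4\sum_{j\ge0}u_jd(F*\nu,u_j).$$
Since $d$ is nonincreasing in $u$, we have $\kappa d(\cdot,\kappa)\le\Theta$ and $\sum_j u_jd(\cdot,u_j)\le2\Theta$. ∎

Put $\rho_1(t)=t^{-1}\int_0^t\rho$. This function is nonincreasing and dominates $\rho$, and $\rho_1(ct)\asymp\rho_1(t)$ for each fixed $c>0$.

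**Lemma 4:** *Let $Y=t^{-1/2}\mathbb B\circ G$ and $V=t^{-1/2}\mathbb B\circ F$. For $t>0$ and real $s$,*
$$\mathbb E\big[\Delta(Y)+\Delta(V*m)+\Theta(Y)+\Theta(V)\big]\lesssim\rho_1(t)+1/t,\qquad\Delta(sg)\lesssim s^2,\qquad\Theta(sf)\lesssim|s|^{15/8}.$$

*Proof.* By definition, $\mathbb E\Delta(Y)=\rho(t)$. If $y\sim m$ is independent of $\varepsilon_1$, then $\operatorname{Var}\mathbb E[\psi(y+\varepsilon_1)\mid\varepsilon_1]\le\operatorname{Var}\psi(y+\varepsilon_1)$ for every step function $\psi$. This says that the covariance of $V*m$ is dominated by that of $Y$, so (T3) gives $\mathbb E\Delta(V*m)\le\rho(t)$.

Taking $\lambda=\frac u2(\mu-m)$ gives $\mathbb Ed(Y,u)\le\frac u2\rho(tu^2/4)$. Integrating in $u$ yields $\mathbb E\Theta(Y)\le\rho_1(t)$.

For $\Theta(V)$, take an interval $J$ of length $\delta$ on which $g$ is bounded away from zero, and tile $\mathbb R$ by $J_j=J+j\delta$. Put $p_j=\int_{J_j}f$ and $q_j=p_j+|f''|(J_j)$. By (7), $\sup_{J_j}f\lesssim p_j/h+hq_j$ for $0<h\le\delta$, so $\sup_{J_j}f\lesssim\sqrt{p_jq_j}$. Hence
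$$f\le\sum_jc_j^2\,g(\cdot-j\delta),\qquad c_j\asymp(p_jq_j)^{1/4}.$$
The moment of order $a>2$ and Hölder's inequality give $\sum p_j^{1/3}<\infty$. As $\sum q_j<\infty$, Hölder's inequality again gives $c=\sum c_j<\infty$.

The covariance of $\mathbb B\circ F$ is thus dominated by that of $\sum_jc_j\mathbb W_j\circ G(\cdot-j\delta)$, with independent Brownian motions $\mathbb W_j$. By (T3), convexity and translation invariance,
$$\mathbb E\Theta(V)\le\mathbb E\Theta(ct^{-1/2}\mathbb W\circ G).$$
The claim follows from $\mathbb W\circ G=\mathbb B\circ G+\mathbb W(1)G$ and $\Theta(sG)\le\int_0^\infty(|s|-u)_+du= s^2/2$.

Finally, $G(\cdot+s)\in\mathcal M$ gives $\Delta(sg)\lesssim s^2$. The choices $\lambda=0$ and $\lambda=\frac u2(\delta_{-2s/u}-\delta_0)$ give
$$d(sf,u)\lesssim\min(|s|,s^2/u)\le|s|^{15/8}u^{-7/8}.\qquad ∎$$

*Proof of Theorem 2. Step 1: reduction.* Put $w_k=\mathcal E_k(\mu_k)$. The function $\sum_{i\le n}\mathbb I_{(y_i+e_i\le\cdot)}-nG$ is the sum of the functions inside the norms (2) at $\mu=\mu_k$, plus the last $N_k$. That last term has norm at most one.

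If $|x|\le n/2$ and $|e_i|<n/2$, then $X_i\le x$ exactly when $y_i+e_i\le x$. By Lemma 1, the mean number of $i$ with $|e_i|\ge n/2$ is $O(\log n)$. With (6), this gives
$$n\,\mathbb ED_n\lesssim\log n+\sum_k\mathbb Ew_k. \tag{11}$$

*Step 2: expansions.* Let the $\chi_i$ have density $K$ and be independent of each other and of everything else. Then $\widehat F_k$ is the empirical distribution function of $(e_i-h_i\chi_i)_{i\le t_k}$, averaged over the $\chi_i$. Apply Lemma 2 with $Z_i=\varepsilon_i$ and $\delta_i=\pi_{i-1}-h_i\chi_i$, placing the $\chi_i$ in the initial σ-field. By Lemma 1, $\mathbb EQ\lesssim\log n+t_k^{1/3}$. Averaging over the $\chi_i$ and using (T1), we get
$$H_k:=\widehat F_k-F=V_k-s_kf+\mathcal R_k, \tag{12}$$
where $V_k$ has the law of $t_k^{-1/2}\mathbb B\circ F$.

Next, apply Lemma 2 on block $k$, conditionally on $\mathcal F_{t_k}$, with $Z_i=y_i+\varepsilon_i$, $\delta_i=\pi_{i-1}$ and $P=P_k:=F*\mu_k$. Apply (T1) to the uniform variables $P_k(Z_i)$. This gives
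$$N_k/n_k=n_k^{-1/2}\mathbb B_k\circ P_k-\widetilde H_k*\mu_k+\widetilde{\mathcal R}_k,\qquad\widetilde H_k=H_k+\widetilde s_kf, \tag{13}$$
with a bridge $\mathbb B_k$ independent of $\mathcal F_{t_k}$. Since $t_k\ge n_k$,
$$\mathbb E\big[s_k^2+\widetilde s_k^{\,2}+\|\mathcal R_k\|+\|\widetilde{\mathcal R}_k\|\big]\lesssim n_k^{-2/3}\log n. \tag{14}$$

In particular, $\|H_k\|$ and $\|N_k\|/n_k$ have mean $O(n_k^{-1/3}\log n)$. From $w_k\le1+\mathcal E_k(m)$ we get
$$n_k\|P_k-G\|\le1+2\|N_{k-1}\|+2n_k\|H_k\|,$$
so the same bound holds for $\mathbb E\|P_k-G\|$. By (T2), independence and the concavity of $\phi$, we may therefore replace the first term on the right of (13) by $Y_k=n_k^{-1/2}\mathbb B_k\circ G$ and keep (14).

Set $\eta_k=\rho_1(n_k)+n_k^{-5/8}\log n$, so that $\eta_{k-1}\asymp\eta_k$. Lemma 4 and (14) give
$$\mathbb E\big[\Theta(H_k)+\Theta(\widetilde H_k)+\Theta(N_{k-1}/n_k)\big]\lesssim\eta_k .$$

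*Step 3: a contraction.* For any $\mu$, the function $F*\mu-G$ lies at distance $\mathcal E_k(\mu)/n_k$ from $-N_{k-1}/n_k-H_k*\mu$. Since $8\kappa=1/4$, Lemma 3 yields a random variable $\Omega_k$ with $\mathbb E\Omega_k\lesssim n_k\eta_k$ such that, simultaneously for all $\mu$,
$$n_k\|H*(\mu-m)\|\le\Omega_k+\tfrac14\mathcal E_k(\mu),\qquad H\in\{H_k,\widetilde H_k\}. \tag{15}$$
For $k\ge2$, the function inside the norm (2) equals
$$n_k(F*\mu-G-\Xi_k)+n_kH_k*(\mu-m)-n_{k-1}\widetilde H_{k-1}*(\mu_{k-1}-m),$$
where
$$-\Xi_k=H_k*m+\frac{n_{k-1}}{n_k}\big(Y_{k-1}-\widetilde H_{k-1}*m+\widetilde{\mathcal R}_{k-1}\big).$$
Use (15) at the indices $k$ and $k-1$, and take the infimum over $\mu$. This gives
$$\tfrac34(w_k-1)\le n_k\Delta(\Xi_k)+\Omega_k+\Omega_{k-1}+\tfrac14w_{k-1}.$$

Up to remainders covered by (14), $\Xi_k$ is a sum of four terms $T_1,\dots,T_4$. Three are bounded deterministic multiples of $Y_{k-1}$, $V_{k-1}*m$ and $V_k*m$. The fourth is $sg$ with $\mathbb Es^2\lesssim\eta_k$. By convexity, $\Delta(\sum T_j)\le\frac14\sum\Delta(4T_j)$, so Lemma 4 gives $\mathbb E\Delta(\Xi_k)\lesssim\eta_k$. No independence between the four terms is needed. Hence
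$$\mathbb Ew_k\le\tfrac13\mathbb Ew_{k-1}+O(n_k\eta_k),\qquad w_1\le2 .$$
Summing over $k$ and using the geometric spacing of the $n_k$, we obtain
$$\sum_k\mathbb Ew_k\lesssim\int_0^n\rho_1(t)\,dt+n^{3/8}\log n=n\overline\rho(n)+n^{3/8}\log n .$$
As $n\overline\rho(n)\gtrsim n^{2/5}$ by Theorem 3(i), the result follows from (11). ∎

## APPENDIX D. PROOFS OF THEOREMS 3 AND 4

Write $Y=t^{-1/2}\mathbb B\circ G$ and $u=\zeta t^{-1/2}$, with $\zeta$ as in (T2). Let $\nabla_h$ be the forward difference of step $h$. For a kernel $L$, write $L_h=h^{-1}L(\cdot/h)$. The letter $\delta$ denotes a small positive constant.

Fix an interval on which $g$ is bounded away from zero. For an integer $l\ge1$ and small $h$, place in it a number of order $1/h$ of disjoint cells $[x_j,x_j+lh]$. The variables $\nabla_h^l(\mathbb W\circ G)(x_j)$ are independent centered Gaussians with variance of order $h$. Replacing $\mathbb W$ by $\mathbb B$ changes them by $O(h|\mathbb W(1)|)$. Consequently,
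$$\mathbb E|\nabla_h^lY(x_j)|\gtrsim\sqrt{h/t},\qquad\mathbb E\max_j\big(\pm\nabla_h^lY(x_j)\big)\gtrsim t^{-1/2}\phi(h). \tag{16}$$
The second bound holds for either sign, and for the maximum over any fixed half of the cells.

*Proof of Theorem 3(i).* For $H\in\mathcal M-G$, the measure $H'''$ has bounded norm, so $\sum_j|\nabla_h^3H(x_j)|\lesssim h^2$. Average the inequality $8\|Y-H\|\ge|\nabla_h^3(Y-H)(x_j)|$ over $j$. By (16), $8\rho(t)\ge c\sqrt{h/t}-c'h^3$. The choice $h=\delta t^{-1/5}$ gives $\rho(t)\gtrsim t^{-3/5}$.

It follows that $n^{2/3}\rho(n)\to\infty$, so this sequence sets infinitely many records. At a large record $n$, the monotonicity of $\rho$ and the bound $\rho(t)\le t^{-1/2}$ give $\rho(ns)\le(2/s)^{2/3}\rho(n)$ for $0<s\le1$. Thus $\overline\rho(n)\le9\cdot2^{2/3}\rho(n)\le15\rho(n)$.

*Proof of Theorem 3(ii), lower bound.* Taking Fourier transforms shows that $\Pi$ has no purely imaginary root. So $f$ is a decaying exponential polynomial on each side of $b$, and $f,\dots,f^{(\beta-1)}$ are bounded. For $H=F*(\mu-m)$ we have
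$$\Pi(d/dx)H'=(\mu-m)*\delta_b\ge-m*\delta_b .$$
If $\sigma$ is the sign of the leading coefficient of $\Pi$, this gives $\sigma H^{(\beta+1)}\ge-c\,(dx+m*\delta_b)$ as measures, uniformly in $\mu$.

Take $l=\beta+1$. At least half of the cells have $m*\delta_b$-mass $O(h)$, and on those $\sigma\nabla_h^{l}H(x_j)\ge-c'h^{\beta+1}$. By (16),
$$2^{\beta+1}\rho(t)\ge c''t^{-1/2}\phi(h)-c'h^{\beta+1}.$$
Now choose $h=\delta(\log t/t)^{1/(2\beta+1)}$.

*Upper bound.* For $j\in\mathbb Z$, put $p_j=\omega(j)^{\beta/(2\beta+2)}$. This exponent is less than $1/2$, so (3) and (T2) give, on $[j-2,j+2]$,
$$|Y(x)|\lesssim up_j,\qquad|Y(x)-Y(y)|\lesssim up_j\phi(|x-y|).$$
If $u>\delta$, then $\Delta(Y)\le u\lesssim\zeta^2/t$. Otherwise, define $h\in(0,1]$ by $u\phi(h)=\delta h^{\beta+1}$, and put $b_j=h/p_j^2$.

Let $L$ be a smooth density supported in $[-1,1]$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_j\chi(\cdot-j)=1$. Set
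$$H=\sum_{j:\,b_j\le1}\chi(\cdot-j)\,(Y*L_{b_j}).$$
The sum is finite, because $\omega^\beta$ is integrable and $\log\omega$ is Lipschitz. We have $p_j\phi(b_j)\le\phi(h)$ for the retained indices, and $p_j<\sqrt h$ for the others. Hence $\|Y-H\|\lesssim u\phi(h)$.

The derivatives of order at most $\beta+1$ of the term of index $j$ are bounded by a constant, independent of $\delta$, times
$$up_j\phi(b_j)b_j^{-\beta-1}\le u\phi(h)h^{-\beta-1}p_j^{2\beta+2}=\delta\,\omega(j)^\beta .$$
Let $\nu$ have density $(\Pi(d/dx)H')(\cdot+b)$. It has total mass zero, and $F*\nu=H$. By (3), $m+\nu\ge0$ if $\delta$ is small enough. So $G+H\in\mathcal M$, and
$$\Delta(Y)\lesssim h^{\beta+1}\lesssim\zeta^2(\log t/t)^{(\beta+1)/(2\beta+1)}.$$
Taking expectations gives the bound.

*Proof of Theorem 3(iii), lower bound.* By an affine change of variable, take $f$ standard normal and $m$ centered normal. Let $L$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$, and let $h=(2\log t)^{-1/2}$. Fourier inversion gives $\|F-F*L_h\|\lesssim1/t$, so
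$$\|Y-Y*L_h\|\lesssim\Delta(Y)+1/t .$$
Since $\int L'=0$, (T2) gives $\|(Y*L_h)'\|\lesssim u\phi(h)/h$. Therefore
$$\|\nabla_{\delta h}Y\|\lesssim\Delta(Y)+1/t+\delta u\phi(h).$$
By (16), the mean of the left side is at least $c\sqrt\delta\,t^{-1/2}\phi(h)$. For small $\delta$ this gives $\rho(t)\gtrsim t^{-1/2}\phi(h)$, which is the claimed order.

*Upper bound.* Now let $L$ be a Schwartz probability density with Fourier transform supported in $[-1,1]$. For $h\le1$, let $\widetilde L_h$ be the probability density proportional to $L_h(x)e^{-x^2/4}$. By (T2), $\|Y-Y*\widetilde L_h\|\lesssim u\phi(h)$.

The function $e^{i\xi x-x^2/4}$ is the convolution of $f$ with $\sqrt2\,e^{\xi^2+2i\xi x-x^2/2}$. Integrating against the Fourier transform of $L_h$ shows that $\widetilde L_h=f*v_h$, with
$$|v_h(x)|+|v_h'(x)|\lesssim e^{2/h^2}e^{-x^2/4}.$$
The function $\nu=Y*v_h'$ has integral zero and satisfies $F*\nu=Y*\widetilde L_h$. Since $|Y(x)|\lesssim ue^{-cx^2}$, we also have $|\nu(x)|\lesssim ue^{2/h^2}e^{-c'x^2}$.

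Identify $m$ with its density. For a small fixed $\delta\le1$, the negative part of $m+\nu$ has mass at most
$$\int|\nu|^{1+\delta}m^{-\delta}\lesssim(ue^{2/h^2})^{1+\delta}.$$
With $h^{-2}=(\delta/16)\log t$, this is $O(\zeta^2t^{-1/2-\delta/4})$. The signed measure $m+\nu$ lies within twice this mass of a probability measure, in total variation. Hence
$$\Delta(Y)\lesssim u\phi(h)+\zeta^2t^{-1/2-\delta/4},$$
and we take expectations.

In both (ii) and (iii), the rates obtained and the bound $\rho(t)\le t^{-1/2}$ give $\rho(ts)\lesssim s^{-2/3}\rho(t)$ for $0<s\le1$ and large $t$. So $\overline\rho\asymp\rho$. ∎

*Proof of Theorem 4.* Let $\mathcal K$ be the closed convex cone generated by $\mathcal M-G$ in $C_0(\mathbb R)$. The sets $\sqrt t(\mathcal M-G)$ increase with $t$, so
$$\sqrt t\rho(t)\downarrow\mathbb E\operatorname{dist}(\mathbb B\circ G,\mathcal K).$$
The continuous linear forms on $C_0(\mathbb R)$ are $H\mapsto-\int H\,d\psi$, with $\psi$ of bounded variation. By integration by parts, such a form is nonpositive on $\mathcal K$ exactly when (4) holds. Its value at $\mathbb B\circ G$ is a centered Gaussian variable with variance $\operatorname{Var}_G\psi$.

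If there is a witness, the limit above is positive, and Theorem 1 gives (ii).

If there is none, every form that is nonpositive on $\mathcal K$ vanishes almost surely at $\mathbb B\circ G$. By the Hahn–Banach theorem and separability, $\mathcal K$ is the intersection of countably many of the corresponding half-spaces. Hence $\mathbb B\circ G\in\mathcal K$ almost surely, and $\sqrt t\rho(t)\to0$. Dominated convergence gives $\sqrt t\,\overline\rho(t)\to0$, and Theorem 2 gives (i).

For the sufficient conditions, let $\psi$ satisfy (4). The continuous function $y\mapsto\mathbb E\psi(y+\varepsilon_1)-\int\psi\,dG$ is nonpositive and has $m$-integral zero, so it vanishes on the support of $m$. In both stated cases it then vanishes everywhere, by analyticity in the Gaussian case. Differentiating and taking Fourier transforms gives $d\psi=0$, so $\psi$ is not a witness.

Finally, if $G=F$, then $\psi=f$ satisfies (4) by the Cauchy–Schwarz inequality. It has bounded variation by (7). It is not $F$-almost everywhere constant, because it is continuous and tends to zero at infinity. ∎
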